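# Semi-infinite Programs and the KKM Property: Feasible points and the dimension of exceptional sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite-dimensional system $f(x,y,v)\ge0$, $y\in Y$, $v\in H(x)$, under the KKM assumptions of Lin and Still. Their existence theorem is false as stated, because the set $A(x)$ of violating points $y$ need not be convex. We prove a sharp replacement. Let $Y$ be compact, and suppose that for every $k\ge q$ the points $x$ at which $A(x)$ has nontrivial $k$-th homotopy form a set of dimension at most $k$. If $q=0$, a feasible point exists, without any convexity of $f$. If $q$ is arbitrary and $f$ is quasiconvex in $y$, then for any continuous weighting of the indices $v$, some point satisfies at least the fraction $1/(q+1)$ of the constraints belonging to each $y$. The fraction and the dimension bounds are best possible. Noncompact $Y$ is treated under coercivity conditions.

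**Keywords:** Semi-infinite problems, equilibrium constraints, KKM property, covering dimension, continuous selections.

## 1 Introduction

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty and convex, let $f:X\times Y\times Y\to\mathbb R$ and $H:X\rightrightarrows Y$. We consider the program

$$\min_x\ h(x)\quad\text{s.t.}\quad x\in M_1=\{x\in X\mid f(x,y,v)\ge0\ \ \forall y\in Y,\ \forall v\in H(x)\}.\tag{1}$$

It contains standard and generalized semi-infinite programs and, for $X=Y$, equilibrium constraints.

The basic theorem of Lin and Still [13, Theorem 2] asserts that $M_1\ne\emptyset$ under continuity, compactness and coercivity assumptions together with two structural ones. First, $f$ is quasiconvex in $y$. Second, the constraints belonging to each single $y$ hold on $T(y)$, where $T$ has the KKM property. The proof uses the convexity of the *violation sets*

$$A(x)=\{y\in Y\mid f(x,y,v)<0\text{ for some }v\in H(x)\}.\tag{2}$$

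These are only unions of convex sets, and the theorem fails (Example 1). It becomes correct if their convexity is assumed.

Our purpose is to determine how far these sets may depart from convexity, and what remains true beyond that limit. We describe the answer for compact $Y$, under the semicontinuity and KKM assumptions (A1)–(A3) of Section 3. Let $E_k$ be the set of $x\in T(Y)$ for which some $k$-sphere in $A(x)$ cannot be filled in $A(x)$.

- If $\dim E_k\le k$ for all $k\ge0$, then $M_1\ne\emptyset$. Thus $A(x)$ may be disconnected on a zero-dimensional set, have noncontractible loops on a one-dimensional set, and so on.
- If $\dim E_k\le k$ only for $k\ge q$, and $f$ is quasiconvex in $y$, then some $x$ satisfies, for every $y$, at least the fraction $1/(q+1)$ of the constraints $v\in H(x)$. Nothing is assumed in degrees below $q$.
- The fraction is optimal. Moreover, the first statement fails if a single $E_k$ is allowed to occupy any prescribed compact set of dimension $k+1$.

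Section 2 relates these results to the literature. Section 3 contains the assumptions and two examples. Section 4 gives the existence theorem, its consequences and its optimality. The topological tools are collected in the Appendix.

## 2 Comparison with earlier existence results

*Conditions on all violation sets.* For convex $A(x)$, feasibility follows from the coincidence theorem of Lin, Ansari and Wu [12] for the KKM class of Chang and Yen [4]. Contractibility was substituted for convexity by McClendon [14] and Horvath [11]. For the associated selection theorems see Uspenskij [18] and Gutev [8]. Homological versions are due to Banakh and Cauty [2] and Valov [19]. Applied to $A$, these theorems require a connectivity condition at every $x$, which corresponds to $E_k=\emptyset$ for $k<n$.

*Exceptional sets.* Michael and Pixley [16] showed that convexity can be dropped on a zero-dimensional set in the selection theorem for closed-valued maps. Michael [15] allows one exceptional set of dimension $k+1$, on which the values are $k$-connected and uniformly equi-$LC^k$. The idea of exceptional sets is taken from there. We allow a separate set in each degree and need convex values nowhere. For upper semicontinuous compact-valued maps there is a different theory, based on Sklyarenko's form of the Vietoris theorem, in which the permitted dimension decreases with the degree (see [6]).

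*Fractions of the constraints.* If $T$ is the identity and the indices are voters, the fraction $1/(m+1)$ is Greenberg's theorem on supermajority equilibria [7]; see also [3], [17]. We use the counting argument and the simplex example familiar from that theory. Our result replaces the ambient dimension $m$ by the number $q$, which can be much smaller.

The proof builds maps on skeletons of nerves, as in [8]. The new step is Lemma 1, which passes from the $k$-skeleton to the $(k+1)$-skeleton using only $\dim E_k\le k$.

**Remark.** Like [13], we work in finite dimensions, so the infinite-dimensional convex theorems are not contained in ours. The restriction is needed. On the Hilbert cube, $f=-\|x-y\|$ gives contractible violation sets and no feasible point.

## 3 The feasibility problem and preliminary examples

Our standing assumptions are the following (see the Appendix for terminology).

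**(A1)** $f$ is upper semicontinuous (usc), and $H$ is lower semicontinuous (lsc) with nonempty closed values.

**(A2)** $T\in KKM(Y,X)$, and $T(C)$ is compact for every compact $C\subset Y$.

**(A3)** $f(x,y,v)\ge0$ whenever $x\in T(y)$ and $v\in H(x)$.

The next condition is used only where it is stated.

**(Q)** $y\mapsto f(x,y,v)$ is quasiconvex for all $(x,v)$.

All four are implied by the hypotheses of [13, Theorem 2].

The graph of $A$ is open in $X\times Y$. Indeed, if $f(x,y,v)<0$ with $v\in H(x)$, then $f<0$ on a neighborhood $U\times V\times V'$, and $H(x')$ meets $V'$ for $x'$ near $x$. By (A3), $x\in T(y)$ implies $y\notin A(x)$.

**Example 1.** Let $X=Y=H(x)=[0,1]$, $T(y)=\{y\}$ and

$$f(x,y,v)=\min\{0,\ x-y+2v,\ y-x+2(1-v)\}.$$

This function is continuous and concave in $(x,v)$, and $f(x,x,v)=0$. The second entry is nonnegative for $v\ge\frac12$, and the third for $v\le\frac12$. So $f$ is monotone in $y$, and (Q) holds. The coercivity condition is void since $X,Y$ are compact. Hence all feasibility and convexity hypotheses of [13, Theorem 2] hold. But

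$$f(x,y,0)=\min\{0,x-y\},\qquad f(x,y,1)=\min\{0,y-x\}.$$

Therefore $A(x)=Y\setminus\{x\}$ and $M_1=\emptyset$.

By *weights* we mean Borel probability measures $\mu_x$ on $Y$ with $\mu_x(H(x))=1$ which depend weakly continuously on $x\in X$. Put

$$\rho(x,y)=\mu_x\{v\mid f(x,y,v)\ge0\},\qquad M^\mu(\alpha)=\{x\in X\mid\rho(x,y)\ge\alpha\ \ \forall y\in Y\}.$$

The function $\rho(\cdot,y)$ is usc. For if $x_j\to x$, then $\delta_{x_j}\otimes\mu_{x_j}\to\delta_x\otimes\mu_x$ weakly, and the portmanteau theorem applies to the closed set $\{(x',v)\mid f(x',y,v)\ge0\}$.

**Definition 1.** Let $L\subset Y$ be nonempty, compact and convex, and let $k\ge0$. Let $E_k(L)$ be the set of $x\in T(L)$ for which some continuous map $\mathbb S^k\to A(x)\cap L$ has no continuous extension $\mathbb B^{k+1}\to A(x)\cap L$. For a field $\mathbb F$, use reduced singular homology to define

$$E_k^{\mathbb F}(L)=\{x\in T(L)\mid\widetilde H_k(A(x)\cap L;\mathbb F)\ne0\}.$$

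Points with $A(x)\cap L=\emptyset$ belong to none of these sets. For an integer $q\ge0$, we call $L$ *$q$-regular* if at least one of the following holds:

(i) $\dim E_k(L)\le k$ for all $k\ge q$;

(ii) $T$ is usc with compact convex values and, for some field $\mathbb F$, $\dim E_k^{\mathbb F}(L)\le k$ for all $k\ge q$;

(iii) $\dim L\le q$.

The inequalities in (i) and (ii) are automatic for $k\ge n$. So every $L$ is $\min\{n,m\}$-regular. If each $A(x)\cap L$ is empty or contractible, then $L$ is $0$-regular. If all components of these sets are contractible, then $L$ is $1$-regular, whatever $n$ and $m$ are.

**Example 2.** Let $X=Y$ be the closed unit disc in $\mathbb C=\mathbb R^2$, $T(y)=\{y\}$ and $H(x)=\{0,1\}$. Take a continuous $\theta:X\to[0,\pi]$ which vanishes on the unit circle and equals $\pi$ exactly on a Cantor set $C\not\ni0$. Put

$$f(x,y,v)=\langle e^{i\theta(x)\operatorname{Re}v}x,\ y-x\rangle.$$

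For $x\notin C$, the set $A(x)$ is empty or a union of two intersecting convex sets. For $x\in C$ it has two convex components. So $Y$ is $0$-regular, although uncountably many violation sets are disconnected.

## 4 Existence results for feasible points and minimizers

We begin with the main result.

**Theorem 1.** *Assume (A1)–(A3). Let $q\ge0$ be an integer and $K\subset X$ compact. Suppose that each nonempty finite $N\subset Y$ lies in a $q$-regular compact convex set $L_N\subset Y$.*

(a) *Let $q=0$. Suppose that $A(x)\cap L_N\neq\emptyset$ for all $N$ and all $x\in T(L_N)\setminus K$. Then $M_1\cap K\ne\emptyset$.*

(b) *Let (Q) hold and let weights $\mu$ be given. Suppose that for all $N$ and all $x\in T(L_N)\setminus K$ there is $y\in L_N$ with $\rho(x,y)<1/(q+1)$. Then*

$$M^\mu\Big(\frac1{q+1}\Big)\cap K\ne\emptyset.$$

(c) *Let $M=M_1$ in case (a) and $M=M^\mu(1/(q+1))$ in case (b). Then $M$ is closed in $X$. Let $h:X\to\mathbb R$ be lsc. Suppose there is a compact $D\subset X$ such that each point of $M$ lies in a compact set $C\subset M$ with the following property: for every $x\in C\setminus D$ there is $x'\in C$ with $h(x')<h(x)$. Then $h$ attains its minimum on $M$.*

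(d) *If $H$ is convex and $f$ is quasiconcave in $(x,v)$, then $M_1$ is convex.*

The coercivity condition in (a) is that of [13]. If the sets $A(x)$ are convex, every $L_N$ is $0$-regular, and we recover the corrected form of their theorem. The condition in (c) follows from their condition (v), read with $Q\subset L_Q$, and no convexity of $h$ or $M$ is needed. Part (d) is theirs.

The proof needs some notation. Let $P\subset\mathbb R^n$ and $L\subset\mathbb R^m$ be nonempty and compact. Let $G$ be open in $P\times L$, with sections $G(x)\subset L$. For a finite closed cover $(F_i)$ of $P$ put $F_\sigma=\bigcap_{i\in\sigma}F_i$. The nerve $\mathcal N$ consists of the nonempty index sets $\sigma$ with $F_\sigma\ne\emptyset$.

A *$k$-skeletal selection* of $G$ is such a cover together with a continuous map $g$ from the $k$-skeleton of $\mathcal N$ to $L$ satisfying

$$F_\sigma\times|g(\sigma)|\subset G\qquad\text{for all }\sigma\in\mathcal N\text{ with }\dim\sigma\le k.\tag{3}$$

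Here $|g(\sigma)|$ is the image of the closed simplex. A $k$-skeletal selection *over $\mathbb F$* is defined in the same way, with two changes: $g$ is an augmentation-preserving chain map from the oriented chains of the $k$-skeleton to the singular chains of $L$, and $|g(\sigma)|$ is the support of the chain. A selection of either kind is *complete* if $g$ is defined, and (3) holds, on all of $\mathcal N$.

Write $F^\eta=\{x\in P\mid\operatorname{dist}(x,F)\le\eta\}$. The sets on the left of (3) are compact and $G$ is open. So by Lemma 3(a), replacing each $F_i$ by $F_i^\eta$ with $\eta$ small preserves both the nerve and (3). We call this *thickening*, and write $F_\sigma^\eta=\bigcap_{i\in\sigma}F_i^\eta$.

**Lemma 1.** *Let $E$ be the set of $x\in P$ for which some continuous map $\mathbb S^k\to G(x)$ does not extend to a map $\mathbb B^{k+1}\to G(x)$. If $\dim E\le k$ and $G$ has a $k$-skeletal selection, then $G$ has a $(k+1)$-skeletal selection. The same holds over $\mathbb F$ with $E=\{x\in P\mid\widetilde H_k(G(x);\mathbb F)\ne0\}$.*

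**Proof.** Let $((F_i),g)$ be the given selection, and let $\eta>0$ be small enough for thickening. Let $\sigma$ be a $(k+1)$-simplex of $\mathcal N$. A *filling* of $\sigma$ is a continuous extension $c:\sigma\to L$ of $g|_{\partial\sigma}$. Over $\mathbb F$, it is a singular chain $c$ with $\partial c=g(\partial\sigma)$. Since $|c|$ is compact, the set

$$O_c=\{x\in P\mid|c|\subset G(x)\}$$

is open in $P$. Hence

$$B_\sigma=F_\sigma^\eta\setminus\bigcup\{O_c\mid c\text{ is a filling of }\sigma\}$$

is compact. For $x\in B_\sigma$, the sphere (or reduced cycle) $g(\partial\sigma)$ lies in $G(x)$ by (3) and cannot be filled there. So $B=\bigcup_\sigma B_\sigma$ is a compact subset of $E$, and $\dim B\le k$.

By Lemma 3(b) there is a closed cover $(F_i')$ of $P$ with $F_i'\subset F_i^\eta$ such that no point of $B$ lies in $k+2$ of its members. Thus $F'_\sigma\subset F^\eta_\sigma\setminus B$ for every $(k+1)$-simplex $\sigma$. Consequently the compact set $F_\sigma'$ is covered by the sets $O_c$, where $c$ runs over the fillings of $\sigma$. Let $\lambda>0$ be a common Lebesgue number of these finitely many covers.

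Write each $F_i'$ as a finite union of closed sets of diameter less than $\lambda$. All these pieces form a cover $(Z_j)$ of $P$. Let $\pi(j)$ be the index $i$ from which $Z_j$ came. Then $\pi$ is a simplicial map from the nerve of $(Z_j)$ to $\mathcal N$, and $Z_\tau\subset F'_{\pi(\tau)}$ for each simplex $\tau$.

On the $k$-skeleton put $g'=g\circ\pi$. For a $(k+1)$-simplex $\tau$ there are two cases.

- If $\dim\pi(\tau)\le k$, put $g'=g\circ\pi$ on $\tau$. Over $\mathbb F$ this means $g'(\tau)=0$.
- Otherwise $\pi$ maps $\tau$ isomorphically onto a $(k+1)$-simplex $\sigma$. The set $Z_\tau\subset F'_\sigma$ has diameter less than $\lambda$, so $Z_\tau\subset O_c$ for some filling $c$ of $\sigma$. Put $g'=c\circ\pi$ on $\tau$. Over $\mathbb F$, put $g'(\tau)=\pm c$ according to orientation.

In both cases the definition agrees with $g\circ\pi$ on the boundary, and $Z_\tau\times|g'(\tau)|\subset G$. □

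The next lemma treats exact and fractional feasibility together.

**Lemma 2.** *Assume (A1)–(A3), and let $L$ be $q$-regular. Let $R:X\rightrightarrows Y$ be such that all sets $R^-(y)=\{x\mid y\in R(x)\}$ are open and*

$$\operatorname{co}\{y_0,\dots,y_q\}\subset A(x)\qquad\text{whenever }y_0,\dots,y_q\in R(x),\tag{4}$$

*repetitions being allowed. Then $R(x)\cap L=\emptyset$ for some $x\in T(L)$.*

**Proof.** Put $P=T(L)$ and $G=\{(x,y)\in P\times L\mid y\in A(x)\}$. Then $P$ is compact, $G$ is open in $P\times L$, and

$$x\notin T(y)\qquad\text{for all }(x,y)\in G.\tag{5}$$

Suppose the assertion is false. Then finitely many sets $R^-(y_i)$ with $y_i\in L$ cover $P$. Choose a closed cover $(F_i)$ of $P$ with $F_i\subset R^-(y_i)$. Let $g$ send the vertex $i$ of the nerve to $y_i$ and be affine on simplices. By (4), this gives a $q$-skeletal selection. After ordering the vertices, it also gives one over $\mathbb F$.

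In case (iii) of Definition 1, Carathéodory's theorem shows that $g$ satisfies (3) on the whole nerve. So it is complete.

In cases (i) and (ii), repeated use of Lemma 1 gives a $k$-skeletal selection with $k=\max\{q,n\}$, which is over $\mathbb F$ in case (ii). Thicken its cover and apply Lemma 3(b) with $B=P$. The nerve of the resulting cover is a subcomplex of dimension at most $k$. Restriction to it gives a complete selection.

In case (ii) this contradicts Lemma 5. In cases (i) and (iii), let $((F_i),g)$ be complete and let $\eta$ be small enough for thickening. Let $(\lambda_i)$ be the partition of unity on $P$ proportional to $\max\{0,\eta-\operatorname{dist}(x,F_i)\}$. The numbers $\lambda_i(x)$ are the barycentric coordinates of a point $u(x)$ in a simplex $\sigma$ with $x\in F^\eta_\sigma$. So $s=g\circ u:P\to L$ is continuous and its graph lies in $G$. This contradicts Lemma 4(a). □

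**Proof of Theorem 1.** (a), (b). In case (a) take $R=A$, so that (4) is trivial. In case (b) take

$$R(x)=\{y\in Y\mid\rho(x,y)<1/(q+1)\}.$$

Each $R^-(y)$ is open because $\rho(\cdot,y)$ is usc. If $y_0,\dots,y_q\in R(x)$, the union of the sets $\{v\mid f(x,y_j,v)\ge0\}$ has $\mu_x$-measure less than one. So some $v\in H(x)$ satisfies $f(x,y_j,v)<0$ for all $j$, and (Q) gives (4).

In both cases $M=\{x\in X\mid R(x)=\emptyset\}$. Suppose $M\cap K=\emptyset$. Then $K\subset\bigcup_{y\in N}R^-(y)$ for some nonempty finite $N\subset Y$. Together with the coercivity condition, this gives $R(x)\cap L_N\ne\emptyset$ for every $x\in T(L_N)$. This contradicts Lemma 2.

(c) The complement of $M$ in $X$ is the open set $\bigcup_yR^-(y)$. Let $x\in M$ and take a set $C\ni x$ as in the hypothesis. The function $h$ attains its minimum on $C$, and the minimizer must lie in $D$. So the compact set $M\cap D$ is nonempty and $\inf_Mh=\inf_{M\cap D}h$. The latter infimum is attained.

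(d) Let $x=\lambda x_1+(1-\lambda)x_2$ with $x_1,x_2\in M_1$ and $\lambda\in[0,1]$. Each $v\in H(x)$ equals $\lambda v_1+(1-\lambda)v_2$ with $v_i\in H(x_i)$. Hence $f(x,y,v)\ge\min_if(x_i,y,v_i)\ge0$. □

**Remark.** If $Y$ is compact, we may take $L_N=Y$ and $K=T(Y)$, and the coercivity conditions are void. For noncompact $Y$, the condition in (b) cannot be replaced by that in (a). To see this, take $X=Y=\mathbb R$, $T(y)=\{y\}$, $H(x)=\{-1,1\}$ with weights $\frac13,\frac23$, and $f=v(y-x)$. Nondegenerate intervals $L_N$ are $1$-regular and meet every $A(x)$, but $\min_y\rho(x,y)=\frac13$ for all $x$.

Under (Q), regularity can be checked without homotopy groups. Put $A_v(x)=\{y\in Y\mid f(x,y,v)<0\}$. Let $C_k$ be the set of $x\in T(Y)$ at which some $k+2$ or fewer of the nonempty sets $A_v(x)$, $v\in H(x)$, have no common point.

**Corollary 1.** *Let $Y$ be compact and assume (A1)–(A3) and (Q). Suppose that $\dim C_k\le k$ for all $k\ge q$. This holds in particular if the set of weakly feasible points*

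$$W=\{x\in T(Y)\mid\forall y\in Y\ \exists v\in H(x):\ f(x,y,v)\ge0\}$$

*has dimension at most $q$. Then $M^\mu(1/(q+1))\ne\emptyset$ for all weights $\mu$. If $q=0$, then $M_1\ne\emptyset$.*

**Proof.** Let $x\in T(Y)\setminus C_k$ with $A(x)\ne\emptyset$. The nonempty sets $A_v(x)$ form a cover of $A(x)$ by relatively open convex sets. Its nerve contains the full $(k+1)$-skeleton on its vertices and is therefore $k$-connected. By the nerve theorem, so is $A(x)$. Hence $E_k(Y)\subset C_k$, and Theorem 1 applies. If $x\in T(Y)\setminus W$, all $A_v(x)$ with $v\in H(x)$ have a common point. So $C_k\subset W$. □

We turn to programs with equilibrium constraints, whose basic feasible set is

$$M^0_{MPEC}=\{(x,y)\mid y\in H(x),\ \phi(x,y,t)\ge0\ \ \forall t\in H(x)\}.$$

**Corollary 2.** *Fix $x$ such that $H(x)$ is nonempty, compact and convex, $\phi(x,\cdot,\cdot)$ is usc, and $\phi(x,y,y)\ge0$ on $H(x)$. Suppose that for some field $\mathbb F$ and every $k\ge0$,*

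$$\dim\big\{y\in H(x)\ \big|\ \widetilde H_k(\{t\in H(x)\mid\phi(x,y,t)<0\};\mathbb F)\ne0\big\}\le k.$$

*Then $(x,y)\in M^0_{MPEC}$ for some $y$.*

**Proof.** Apply Theorem 1(a) with both spaces equal to $H(x)$, a constant index set, and $f(y,t,v)=\phi(x,y,t)$. Take for $T$ the identity, which has the KKM property by Brouwer's theorem and Lemma 4(b). Case (ii) of Definition 1 holds with $q=0$. □

We now show that Theorem 1 is optimal.

**Theorem 2.** *Let $1\le q\le n$.*

(a) *Let $X\subset\mathbb R^n$ be convex and let $P\subset X$ be any compact set of dimension $q$. There are a $q$-simplex $Y$, a continuous $f$, a constant compact-valued $H$, constant weights and a map $T$, satisfying (A1)–(A3) and (Q), such that*

$$E_k(Y)=\emptyset\ \text{ for }k<q-1,\qquad E_k(Y)\subset P\ \text{ for all }k,\qquad\inf_{y\in Y}\rho(x,y)\le\frac1{q+1}\ \text{ for all }x\in X.\tag{6}$$

(b) *There are also such data in which $X=Y$ is an $n$-dimensional polytope, $P$ is a $q$-dimensional face, $T$ is the identity, $H(x)=Y$, and $f$ is concave in $(x,v)$.*

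In these problems $Y$ is $q$-regular, so the fraction in Theorem 1(b) cannot be increased. Also $M_1=\emptyset$, although $\dim E_k(Y)\le k$ for every $k\ne q-1$. So none of the bounds for $k=0,\dots,n-1$ can be relaxed in Theorem 1(a).

**Proof.** Let $\Delta$ be the $q$-simplex with vertices $e_0,\dots,e_q$, written in barycentric coordinates. We use two facts about a point $a\in\Delta$.

- The set $\{a'\in\Delta\mid a_i'>a_i\text{ for some }i\}$ equals $\Delta\setminus\{a\}$. It is contractible or homotopy equivalent to $\mathbb S^{q-1}$.
- Some $a'\in\Delta$ exceeds $a$ in $q$ coordinates. To find it, distribute one positive coordinate of $a$ equally among the others.

(a) By Alexandroff's theorem there is an essential map $p:P\to\mathbb B^q$. As observed in [10], $p$ agrees somewhere with every continuous $s:P\to\mathbb B^q$. Otherwise the exit point of the ray from $s(x)$ through $p(x)$ would define a map $P\to\mathbb S^{q-1}$ equal to $p$ on $p^{-1}(\mathbb S^{q-1})$.

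Identify $\mathbb B^q$ with $Y=\Delta$ by a homeomorphism, and put $T(y)=\{x\in P\mid p(x)=y\}$. Then $T$ maps compact sets to compact sets, and (A2) follows from Lemma 4(b). Extend $p$ to a continuous map $X\to\Delta$ by Tietze's theorem. Let $H(x)=\{e_0,\dots,e_q\}$ with equal weights, and

$$f(x,y,v)=\sum_{i=0}^qv_i\,(p_i(x)-y_i)-\operatorname{dist}(x,P).$$

Then (A1), (A3) and (Q) hold. We have $A(x)=\Delta$ for $x\notin P$ and $A(x)=\Delta\setminus\{p(x)\}$ for $x\in P$. The two facts give (6).

(b) Let $\ell=n-q$, $X=Y=\Delta\times[0,1]^\ell$ and $P=\Delta\times\{0\}$. Write $x=(a,b)$, $y=(a',b')$ and $v=(w,z)$. Put

$$\varphi_i(x,y)=a_i-a_i'+\sum_{j=1}^\ell(b_j'-b_j),\qquad f=\min\Big\{0,\ \min_i\big(\varphi_i+2(\ell+1)(1-w_i)\big)\Big\}.$$

Then $f$ is continuous and concave in $(x,v)$, and $f(x,x,v)=0$. Since $\varphi_i\ge-(\ell+1)$, the $i$-th term can be negative only if $w_i>\frac12$, and this occurs for at most one $i$. So for fixed $(x,v)$, $f$ is zero or the minimum of zero and an affine function of $y$. This proves (Q).

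We have $A(x)=\bigcup_i\{y\mid\varphi_i(x,y)<0\}$. If $b\ne0$, all these convex sets contain $(a,0)$, so $A(x)$ is contractible. If $b=0$, shrinking $b'$ to zero is a deformation retraction of $A(x)$ onto $(\Delta\setminus\{a\})\times\{0\}$. Give equal weights to the indices $(e_i,0)$. The two facts, the second used with $b'=b$, again give (6). □

Finally, homology cannot replace homotopy for an arbitrary map with the KKM property. This explains the restriction on $T$ in Definition 1(ii).

**Example 3.** Take a compact polyhedron which is acyclic over $\mathbb Z$ but not simply connected, such as the Poincaré sphere with an open ball removed. Embed it piecewise linearly in the interior of a cube $Y$, and let $O\subset\operatorname{int}Y$ be an open regular neighborhood. Choose a noncontractible loop $\gamma:\mathbb S^1\to O$, and $\varepsilon>0$ such that the $\varepsilon$-neighborhood of its image lies in $O$. Let $X=\mathbb B^2$ and

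$$G=\{(x,y)\in X\times O\mid\|y-\gamma(x)\|<\varepsilon\text{ if }\|x\|=1\}.$$

This set is open in $X\times Y$. It contains no graph of a continuous map $X\to Y$, since such a map would contract $\gamma$ in $O$.

Put $T(y)=\{x\mid(x,y)\notin G\}$, $H(x)=Y$ and $f(x,y,v)=-\operatorname{dist}((x,y),(X\times Y)\setminus G)$. The graph of $T$ is compact, and by Lemma 4(b) the assumptions (A1)–(A3) hold. Every $A(x)=G(x)$ is nonempty and acyclic. So all $E_k^{\mathbb F}(Y)$ are empty for every field, and yet $M_1=\emptyset$.

## 5 Appendix

We collect the terminology and the auxiliary results used above.

A set-valued map $H$ is *lsc* if $\{x\mid H(x)\cap U\neq\emptyset\}$ is open for every open $U$. It is *usc* if $\{x\mid H(x)\subset U\}$ is open for every open $U$. Following [13], it is *convex* if

$$H(\lambda x_1+(1-\lambda)x_2)\subset\lambda H(x_1)+(1-\lambda)H(x_2)\qquad\text{for }0\le\lambda\le1.$$

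We write $T\in KKM(Y,X)$ if the following holds [4]: whenever $S:Y\rightrightarrows X$ satisfies $T(\operatorname{co}N)\subset S(N)$ for all finite $N\subset Y$, the closures of the sets $S(y)$ in $X$ have the finite intersection property. Such a $T$ has nonempty values. Otherwise, take $S(y_0)=\emptyset$ at a point with $T(y_0)=\emptyset$ and $S=X$ elsewhere.

By $\dim$ we mean covering dimension, with $\dim\emptyset=-1$. We use the following classical facts.

- *Dimension* [5]. On subsets of $\mathbb R^n$, $\dim$ is monotone and at most $n$. If $\dim B\le k$, every finite open cover of $B$ has a closed shrinking in which no $k+2$ members meet.
- *Alexandroff's theorem* [5]. A compact metric space $P$ with $\dim P\ge q\geq1$ admits an *essential* map $p:P\to\mathbb B^q$. This means that the restriction of $p$ to $p^{-1}(\mathbb S^{q-1})$ has no continuous extension $P\to\mathbb S^{q-1}$.
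- *Nerve theorem* [9, Corollary 4G.3]. If all nonempty finite intersections in an open cover of a paracompact space are contractible, the space is homotopy equivalent to the nerve.
- *Cellina's theorem* [1]. Let $T$ be an usc map from a compact metric space to the nonempty compact convex subsets of $\mathbb R^n$. For each $\eta>0$, the open $\eta$-neighborhood of its graph contains the graph of a continuous map.
- *Hopf's trace formula* [9, Section 2.C]. For an endomorphism of a finite-dimensional chain complex over a field, the alternating sums of the traces on chains and on homology agree.

**Lemma 3.** *Let $(F_i)$ be a finite family of closed subsets of a compact set $P\subset\mathbb R^n$.*

(a) *Let $\varepsilon>0$. For all small $\eta>0$ and every nonempty index set $\sigma$, the set $\{z\in\mathbb R^n\mid\operatorname{dist}(z,F_i)\le\eta\ \forall i\in\sigma\}$ lies in the open $\varepsilon$-neighborhood of $F_\sigma$. In particular, it is empty if $F_\sigma$ is.*

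(b) *Suppose that $(F_i)$ covers $P$. Let $B\subset P$ be compact with $\dim B\le k$, and let $\eta>0$. Then $P$ has a closed cover $(F_i')$ with $F_i'\subset F_i^\eta$ such that no point of $B$ lies in $k+2$ of its members.*

**Proof.** (a) These compact sets decrease to $F_\sigma$ as $\eta\downarrow0$, and there are finitely many $\sigma$.

(b) We may assume $B\ne\emptyset$. The sets $\{x\in B\mid\operatorname{dist}(x,F_i)<\eta/2\}$ form an open cover of $B$. Take a closed shrinking $(B_i)$ in which no $k+2$ members meet. By (a), there is $0<\theta<\eta/2$ such that no $k+2$ of the sets $B_i^\theta$ meet. Put

$$F_i'=\{x\in F_i\mid\operatorname{dist}(x,B)\ge\theta\}\cup B_i^\theta.$$

These closed sets cover $P$, and $F_i'\subset F_i^\eta$. A point of $B$ lies in $F_i'$ only if it lies in $B_i^\theta$. □

The next lemma is a form of the familiar relation between the KKM property and coincidences (cf. [4]).

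**Lemma 4.** (a) *Assume (A2). Let $L\subset Y$ be nonempty, compact and convex, let $P=T(L)$, and let $G$ be an open subset of $P\times L$ satisfying (5). Then $G$ contains no graph of a continuous map $s:P\to L$.*

(b) *Let $T:Y\rightrightarrows X$ and let $P\subset X$ be compact. Suppose that for every continuous $s:P\to Y$ there is $x\in P$ with $x\in T(s(x))$. Then $T\in KKM(Y,X)$.*

**Proof.** (a) Suppose $s$ exists. By compactness there is $\delta>0$ such that $(x,y)\in G$ whenever $x\in P$, $y\in L$ and $\|y-s(x)\|<\delta$. Define closed sets by

$$S(y)=\{x\in P\mid\|y-s(x)\|\ge\delta\}\ \text{ for }y\in L,\qquad S(y)=X\ \text{ for }y\notin L.$$

We claim that $T(\operatorname{co}N)\subset S(N)$ for every finite $N$. This is clear if $N\not\subset L$. Let $N\subset L$, $y\in\operatorname{co}N$ and $x\in T(y)\setminus S(N)$. Then $N$, and hence $y$, lies in the open $\delta$-ball around $s(x)$. This contradicts (5) and proves the claim.

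So the sets $S(y)$ have the finite intersection property. But their intersection over a finite $\delta/2$-net of $L$ is empty.

(b) Let $S$ satisfy $T(\operatorname{co}N)\subset S(N)$ for all finite $N$, and suppose $\bigcap_i\overline{S(y_i)}=\emptyset$ for finitely many $y_i$. Take a partition of unity $(\lambda_i)$ on $P$ with $\lambda_i=0$ on $P\cap\overline{S(y_i)}$, and put $s=\sum_i\lambda_iy_i$. A point $x\in P$ with $x\in T(s(x))$ lies in $S(y_i)$ for some $i$ with $\lambda_i(x)>0$. This is impossible. □

The homological counterpart of (a) is a Lefschetz argument of the kind used in [2], [19].

**Lemma 5.** *Let $T,L,P,G$ be as in Lemma 4(a), and let $T$ be usc with compact convex values. Then $G$ has no complete skeletal selection over any field $\mathbb F$.*

**Proof.** Suppose $((F_i),g)$ is one, with nerve $\mathcal N$. The set $\Gamma=\{(x,y)\mid y\in L,\ x\in T(y)\}$ is compact. By (3) and (5), it is disjoint from the compact set $\bigcup_\sigma F_\sigma\times|g(\sigma)|$. Let $3\delta>0$ be their distance in the sum metric.

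Put $U_i=\{z\in\mathbb R^n\mid\operatorname{dist}(z,F_i)<\eta\}$ and $U_\sigma=\bigcap_{i\in\sigma}U_i$. By Lemma 3(a), we can choose $0<\eta<\delta$ such that every $U_\sigma$ lies in the open $\delta$-neighborhood of $F_\sigma$. By Cellina's theorem there is a continuous $t:L\to\mathbb R^n$ with $\operatorname{dist}((t(y),y),\Gamma)<\eta$ for all $y$. The sets $U_i$ cover $t(L)$, and the triangle inequality gives

$$t(y)\in U_\sigma,\quad w\in|g(\sigma)|\qquad\Longrightarrow\qquad\|w-y\|>\delta.\tag{7}$$

Since $L$ is homeomorphic to a ball, it has arbitrarily fine finite triangulations. Choose one, $\mathcal K$, of mesh less than $\delta$, such that $t$ maps the closed star of each vertex $a$ into some $U_{\iota(a)}$. Then $t(\kappa)\subset U_{\iota(\kappa)}$ for each simplex $\kappa$, and $\iota:\mathcal K\to\mathcal N$ is simplicial. By (7), every point of the support of $g\iota_\#(\kappa)$ has distance greater than $\delta$ from $\kappa$.

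Next we define an augmentation-preserving chain map $r$ from the singular chains of $L$ to the oriented chains of $\mathcal K$. Choose $\lambda>0$ and, for each $y\in L$, a vertex $b(y)$ whose open star contains the open $\lambda$-ball of $L$ around $y$. Iterated barycentric subdivision gives a chain map into the chains generated by singular simplices of diameter less than $\lambda$. It is the identity in degree zero and does not enlarge supports [9, proof of Proposition 2.21].

Now send a small singular simplex with vertices $u_0,\dots,u_j$ to $[b(u_0),\dots,b(u_j)]$, read as zero if a vertex is repeated. This is well defined, because all $b(u_i)$ are vertices of the smallest simplex containing $u_0$. Let $r$ be the composite of the two chain maps. Every simplex occurring in $r(c)$ is then a face of a simplex which meets $|c|$.

Since the mesh is less than $\delta$, no simplex $\kappa$ occurs in $rg\iota_\#(\kappa)$. So $rg\iota_\#$ has trace zero in every degree. But it preserves augmentation and $L$ is contractible, so the alternating sum of its traces on homology is $1$. This contradicts Hopf's formula. □
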